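# A Short, Forward-Only Derivation of the Neural Tangent Kernel for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite width neural networks complete matrices through kernel regression with the neural tangent kernel (NTK), which Radhakrishnan, Stefanakis, Belkin and Uhler computed in closed form. Existing derivations first analyze the forward pass and then give a separate analysis of the gradients. In this work, we remove the second analysis. At every finite width, the squared norm of the gradient has exactly the law of a statistic of a forward pass, because a matrix and its transpose have the same singular values. The closed form then follows from a single induction, whose only limit theorem is the law of large numbers. The proof is self-contained, lets the widths grow in any order and at any rates, and covers every nonlinearity allowed in the original theorem. It also gives the convolutional NTK for stationary feature priors.

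## 1 Introduction

Matrix completion asks for the missing entries of a partially observed matrix $Y\in\mathbb R^{m\times n}$. Radhakrishnan et al. [1] fit the observed entries with the output of a neural network whose input is a fixed matrix $Z$, the *feature prior*. Their main theorem identifies the NTK of this model at infinite width. The kernel vanishes between different rows of $Y$, and within a row it is an explicit function of the inner products of the columns of $Z$. This formula underlies their method for virtual drug screening.

Standard derivations of such formulas have two stages. The first finds the limiting covariance of the forward pass. The second treats the gradients, which reuse the weights of the forward pass and are therefore not independent of it. The shortest arguments we know, those of Jacot et al. [2] and of [1], handle the second stage by a further induction on the kernel, sending the widths to infinity one at a time. When the widths grow together, the second stage has been handled by Gaussian conditioning [3, 4] or by moment estimates for the kernel recursion [5].

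In this work, we replace the second stage by an exact identity. What remains is the first stage, run on a matrix with twice as many columns. The proof needs no induction on the empirical NTK, no estimate on backpropagated gradients, no iterated limits, and no separate treatment of equal and distinct rows.

#### Removing the Backward Pass through Transposition

If $J$ is a fixed matrix and $w,v$ are standard Gaussian vectors of the appropriate dimensions, then $\|J^Tw\|$ and $\|Jv\|$ have the same law. The last layer of a network at initialization is such a vector $w$, and backpropagation computes $J^Tw$ for a Jacobian $J$ of the hidden layers. We may therefore study $Jv$ instead. This is a derivative in a random direction, and it is computed from input to output with fresh Gaussian weights at every layer.

The ingredients have precedents. A duality between forward and backward propagation appears in the mean field analysis of Schoenholz et al. [6]. Littwin et al. [7] use a duality of moments to bound the fluctuations of diagonal NTK entries in ReLU networks. Closest to our identity, Caesar [8, Section S5] notes the equality in law between the norms of a backpropagated gradient and a forward perturbation, in a study of the edge of chaos. Random directional derivatives are used to estimate gradients [9] and the NTK [10], and the layer-by-layer concentration of forward Gram matrices is due to Daniely et al. [11]. Our contribution is to apply the transposition to the Jacobian in all hidden weights, for an arbitrary linear functional of the output, so that the whole NTK limit reduces to the forward argument. We are not aware of an earlier derivation of this kind.

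## 2 The NTK for Matrix Completion from One Forward Pass

In this section, we state the theorem of [1] and the identity behind our proof. We begin with the network and its kernel.

Fix $Z\in\mathbb R^{p\times n}$ and hidden widths $k_1,\dots,k_d$, and put $k_0=p$, $k_{d+1}=m$. The weights $\mathbf W=(W_0,\dots,W_d)$, with $W_\ell\in\mathbb R^{k_{\ell+1}\times k_\ell}$, have i.i.d. $\mathcal N(0,1)$ entries. The network is

$$
X_0=Z,\qquad H_\ell=W_\ell X_\ell,\qquad X_{\ell+1}=\frac{c}{\sqrt{k_{\ell+1}}}\,\phi(H_\ell)\quad(0\le \ell<d),\qquad f_Z(\mathbf W)=W_dX_d, \tag{1}
$$

where $c^{-2}=\mathbb E\,\phi(g)^2$ for $g\sim\mathcal N(0,1)$. Thus $d$ counts hidden layers, as it does in the kernel recursion of [1] and in the base case of its proof.

Scalar functions act on matrices entrywise, $\odot$ is the entrywise product, and matrices carry the trace inner product and its norm. Derivatives are computed by the chain rule, with any fixed value assigned to $\phi'$ at a kink.

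**Definition (Empirical NTK).** For $M,M'\in\mathbb R^{m\times n}$, let

$$
K(M,M')=\big\langle \nabla_{\mathbf W}\langle f_Z(\mathbf W),M\rangle,\ \nabla_{\mathbf W}\langle f_Z(\mathbf W),M'\rangle\big\rangle .
$$

We write $M_{ij}$ for the indicator matrix of the coordinate $(i,j)$.

The dual activation [11] is $\check\phi(\xi)=c^2\,\mathbb E[\phi(u)\phi(v)]$, where $u,v$ are jointly Gaussian and standard, with correlation $\xi$. Let $\check\phi^{(\ell)}$ be its $\ell$-fold iterate, with $\check\phi^{(0)}(\xi)=\xi$, and set

$$
\kappa_0(\xi)=\xi,\qquad \kappa_{\ell+1}(\xi)=\check\phi^{(\ell+1)}(\xi)+\kappa_\ell(\xi)\,\check\phi'\big(\check\phi^{(\ell)}(\xi)\big). \tag{2}
$$

**Theorem 1** ([1, Theorem 1 and Appendix B]). *Let the columns $z^{(1)},\dots,z^{(n)}$ of $Z$ be unit vectors. Let $\phi\not\equiv0$ be positively homogeneous of degree 1, for instance the ReLU, for which $c=\sqrt2$. Then, as $\min(k_1,\dots,k_d)\to\infty$,*

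$$
K(M_{ij},M_{i'j'})\ \longrightarrow\ \begin{cases}\kappa_d\big({z^{(j)}}^Tz^{(j')}\big)& \text{if } i=i',\\ 0&\text{if } i\ne i',\end{cases}\qquad\text{in probability.}
$$

The limit is joint, so the widths may in particular be sent to infinity one after another, as in [1]. Appendix B proves the theorem for a larger class of nonlinearities.

### The Empirical NTK Has the Law of a Forward Statistic

Let $\mathbf V=(V_0,\dots,V_{d-1})$ be an independent copy of the hidden weights $(W_0,\dots,W_{d-1})$. Differentiating (1) in the direction $\mathbf V$ gives

$$
\dot X_0=0,\qquad \dot H_\ell=V_\ell X_\ell+W_\ell\dot X_\ell,\qquad \dot X_{\ell+1}=\frac{c}{\sqrt{k_{\ell+1}}}\,\phi'(H_\ell)\odot\dot H_\ell . \tag{3}
$$

Define the $n\times n$ matrix $Q_\ell=X_\ell^TX_\ell+\dot X_\ell^T\dot X_\ell$.

**Proposition 1.** *For all widths and every fixed $M\in\mathbb R^{m\times n}$, the random variables $K(M,M)$ and $\operatorname{tr}(MQ_dM^T)$ have the same law.*

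The proof and an example are in Appendix B. The proposition already explains why the rows of $Y$ decouple, since $\operatorname{tr}(MQ_dM^T)$ applies one quadratic form to each row of $M$ separately. It remains to find the limit of $Q_d$. Given the earlier layers, the rows of $[\,H_\ell\ \ \dot H_\ell\,]$ are i.i.d. Gaussian vectors, so this is a law of large numbers.

## 3 The Convolutional NTK from the Same Pass

A convolution is a fully connected layer applied to a matrix of patches, so the argument also applies to images.

Index the pixels by $\mathbb Z_m\times\mathbb Z_n$, which encodes circular padding, and store an image as a matrix with one row per channel and one column per pixel. For an odd filter size $q$, let $a$ range over the $q^2$ offsets in $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^2$. Let $\mathcal P(X)$ be the matrix whose column $x$ stacks the columns $X_{:,x+a}$. With $k_\ell$ filters in hidden layer $\ell$, the network is

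$$
X_0=\mathcal P(Z),\qquad H_\ell=W_\ell X_\ell,\qquad X_{\ell+1}=\frac{c}{q\sqrt{k_{\ell+1}}}\,\mathcal P\big(\phi(H_\ell)\big),\qquad f_Z(\mathbf W)=W_dX_d. \tag{4}
$$

Here $W_\ell$ has $k_{\ell+1}$ rows, the output layer $W_d$ has one row, and all weights are i.i.d. $\mathcal N(0,1)$. We write $M_x$ for the indicator of the pixel $x$.

**Theorem 2** ([1, Theorem 2]). *Let $\phi$ be as in Theorem 1. Suppose that $\sum_a\langle Z_{:,x+a},Z_{:,y+a}\rangle=\psi(x-y)$ for all pixels $x,y$, with $\psi(0)>0$. Then, as $\min(k_1,\dots,k_d)\to\infty$,*

$$
K(M_x,M_y)\longrightarrow\psi(0)\,\kappa_d\!\left(\frac{\psi(x-y)}{\psi(0)}\right)\qquad\text{in probability.}
$$

Differences of coordinates are read modulo the image size, in keeping with the padding. The proof is in Appendix C.

## 4 Discussion

We derived the NTK for matrix completion without analyzing a backward pass. Three features of the argument stand out.

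- **Short.** Beyond one forward induction, it uses only a singular value decomposition and polarization.
- **Exact.** The passage from gradients to forward quantities has no error term, so it places no restriction on the relative sizes of the layers.
- **Portable.** Proposition 1 uses only that the last layer is linear, Gaussian and independent of the others. This is why convolutions need no new idea.

#### Scope and Further Directions

Like the theorems of [1] that they reprove, our results concern the kernel at initialization. We do not treat its stability during training, or the algorithm of [1] for expanding convolutional kernels to high resolution. We also give no rate of convergence, whereas [3] gives one for the ReLU. By Proposition 1, any tail bound for $Q_d$ transfers to the NTK, which may offer a short route to such rates.

## References

[1] A. Radhakrishnan, G. Stefanakis, M. Belkin, and C. Uhler. Simple, fast, and flexible framework for matrix completion with infinite width neural networks. arXiv:2108.00131, 2021.

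[2] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[4] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[5] W. Huang, W. Du, and R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. arXiv:2004.05867, 2020.

[6] S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[7] E. Littwin, T. Galanti, and L. Wolf. On random kernels of residual architectures. arXiv:2001.10460, 2020.

[8] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

[9] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, and P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

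[10] Z. Deng, J. Shi, and J. Zhu. NeuralEF: deconstructing kernels by deep neural networks. arXiv:2205.00165, 2022.

[11] A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

# Appendix

## A Preliminaries on Gaussian Averages

In this section, we record two standard facts, with proofs.

Call $\phi\not\equiv0$ *admissible* if it is continuous, is continuously differentiable outside a finite set of kinks, and has a polynomially bounded derivative. A positively homogeneous function of degree 1 has the form $\alpha t+\beta|t|$, so every nonlinearity in Theorem 1 is admissible.

**Dual Activations.** The choice of $c$ gives $\check\phi(1)=1$. For $u,v$ as in the definition of $\check\phi$, we also have [11]

$$
\check\phi'(\xi)=c^2\,\mathbb E[\phi'(u)\phi'(v)],\qquad \xi\in[-1,1]. \tag{5}
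$$

Indeed, expand $c\phi=\sum_r b_re_r$ in orthonormal Hermite polynomials. Integration by parts gives $c\phi'=\sum_r\sqrt r\,b_re_{r-1}$, so $\sum_r rb_r^2<\infty$. Since $\mathbb E[e_r(u)e_s(v)]=\delta_{rs}\xi^r$, we have $\check\phi(\xi)=\sum_r b_r^2\xi^r$, and the right side of (5) is its termwise derivative. This identity serves only to express the limit in the notation of (2).

**Lemma (Law of large numbers).** *Let $\Gamma^{(t)}$ be random covariance matrices of a fixed size that converge in probability to a deterministic $\Gamma$, and let $k=k(t)\to\infty$. Given $\Gamma^{(t)}$, let $y_1,\dots,y_k$ be i.i.d. $\mathcal N(0,\Gamma^{(t)})$. If $F$ is a polynomially bounded Borel function that is continuous $\mathcal N(0,\Gamma)$-almost everywhere, then*

$$
\frac1k\sum_{s=1}^kF(y_s)\longrightarrow\mathbb E_{y\sim\mathcal N(0,\Gamma)}F(y)\qquad\text{in probability.}
$$

*Proof.* Put $\mu(G)=\mathbb E\,F(G^{1/2}g)$, with $g$ a standard Gaussian vector. The matrix square root is continuous, so $\mu$ is continuous at $\Gamma$ by dominated convergence. Hence $\mu(\Gamma^{(t)})\to\mu(\Gamma)$ in probability.

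Given $\Gamma^{(t)}$, the average has mean $\mu(\Gamma^{(t)})$. On the event $\|\Gamma^{(t)}-\Gamma\|\le1$, its conditional variance is at most $B/k$ for a constant $B$. By Chebyshev's inequality, it differs from $\mu(\Gamma^{(t)})$ by more than $\varepsilon$ with probability at most $\mathbb P(\|\Gamma^{(t)}-\Gamma\|>1)+B/(k\varepsilon^2)$, which tends to 0. ∎

## B Proofs for Fully Connected Networks

We prove Proposition 1 first, and then the general form of Theorem 1.

*Proof of Proposition 1.* Condition on the hidden weights $W_0,\dots,W_{d-1}$. Let $J$ be the Jacobian of $MX_d^T$ with respect to them, that is, the linear map $\mathbf V\mapsto M\dot X_d^T$. Since

$$
\langle f_Z(\mathbf W),M\rangle=\langle W_d,MX_d^T\rangle,
$$

the gradient of this quantity is $MX_d^T$ with respect to $W_d$, and $J^TW_d$ with respect to the hidden weights. Here $W_d$ is viewed as a vector. Therefore

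$$
K(M,M)=\|MX_d^T\|^2+\|J^TW_d\|^2,\qquad \operatorname{tr}(MQ_dM^T)=\|MX_d^T\|^2+\|J\mathbf V\|^2 .
$$

Under the conditioning, $X_d$ and $J$ are fixed, while $W_d$ and $\mathbf V$ are standard Gaussian vectors. By the singular value decomposition, $\|J^TW_d\|^2$ and $\|J\mathbf V\|^2$ both have the law of $\sum_r\sigma_r^2g_r^2$, where the $\sigma_r$ are the nonzero singular values of $J$ and the $g_r$ are i.i.d. $\mathcal N(0,1)$. ∎

**Theorem.** *Let $\phi$ be admissible and let $Z$ have unit columns. For all $M,M'\in\mathbb R^{m\times n}$, as $\min(k_1,\dots,k_d)\to\infty$,*

$$
K(M,M')\longrightarrow\operatorname{tr}\big(M\,\kappa_d(Z^TZ)\,M'^T\big)\qquad\text{in probability.}
$$

Taking $M=M_{ij}$ and $M'=M_{i'j'}$ gives Theorem 1.

*Proof.* Put $\Sigma_\ell=\check\phi^{(\ell)}(Z^TZ)$ and $\Theta_\ell=\kappa_\ell(Z^TZ)$. Each $\Sigma_\ell$ has unit diagonal, because $\check\phi(1)=1$. We show by induction on $\ell\le d$ that

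$$
\Gamma_\ell:=\begin{bmatrix}X_\ell^TX_\ell&X_\ell^T\dot X_\ell\\ \dot X_\ell^TX_\ell&Q_\ell\end{bmatrix}\longrightarrow\begin{bmatrix}\Sigma_\ell&0\\0&\Theta_\ell\end{bmatrix}\qquad\text{in probability.} \tag{6}
$$

For $\ell=0$ the two sides are equal.

Assume (6) for some $\ell<d$, and condition on all $W_s,V_s$ with $s<\ell$. The rows of

$$
[\,H_\ell\ \ \dot H_\ell\,]=W_\ell\,[\,X_\ell\ \ \dot X_\ell\,]+V_\ell\,[\,0\ \ X_\ell\,]
$$

are then i.i.d. $\mathcal N(0,\Gamma_\ell)$. By (1) and (3), $\Gamma_{\ell+1}$ is the average, over these $k_{\ell+1}$ rows $(u,\dot u)\in\mathbb R^n\times\mathbb R^n$, of

$$
F(u,\dot u)=\begin{bmatrix}xx^T&x\dot x^T\\ \dot xx^T&xx^T+\dot x\dot x^T\end{bmatrix},\qquad x=c\,\phi(u),\quad \dot x=c\,\phi'(u)\odot\dot u .
$$

Under the limiting covariance in (6), $u\sim\mathcal N(0,\Sigma_\ell)$ and $\dot u\sim\mathcal N(0,\Theta_\ell)$ are independent. Each coordinate of $u$ is standard Gaussian and so almost surely avoids the kinks. The Lemma therefore applies to each entry of $F$, and $\Gamma_{\ell+1}$ converges in probability to the mean of $F$ under this law. By independence and (5),

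$$
\mathbb E\,xx^T=\check\phi(\Sigma_\ell)=\Sigma_{\ell+1},\qquad \mathbb E\,x\dot x^T=0,\qquad \mathbb E\,\dot x\dot x^T=\check\phi'(\Sigma_\ell)\odot\Theta_\ell .
$$

By (2), the first and third matrices sum to $\Theta_{\ell+1}$. This completes the induction.

In particular, $Q_d\to\Theta_d$ in probability. Convergence in probability to a constant depends only on the laws of the variables, so Proposition 1 gives $K(M,M)\to\operatorname{tr}(M\Theta_dM^T)$ for every $M$. The theorem now follows from

$$
4K(M,M')=K(M+M',M+M')-K(M-M',M-M').\qquad ∎
$$

**Remarks.**

(1) The convention at kinks does not affect the result. Given the earlier layers, each entry in column $j$ of $H_\ell$ is Gaussian with variance $(X_\ell^TX_\ell)_{jj}$, which tends to 1 by (6). Whenever these variances are positive, the entries almost surely avoid the kinks. Hence, with probability tending to 1, the network is differentiable at $\mathbf W$ and the chain rule gives its true gradient.

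(2) A nonzero $\phi$ that is positively homogeneous of any degree $r\ge1$ is admissible. Multiplying a column of $Z$ by $\lambda>0$ then multiplies the corresponding output column by $\lambda^{r^d}$. For such $\phi$, the theorem therefore extends by rescaling to columns of arbitrary nonzero norm.

The following example shows what Proposition 1 does in the smallest case.

**Example.** Take $d=m=n=1$, $M=1$, and $Z=z$ a unit vector. Write $h=W_0z$, $\dot h=V_0z$ and $w=W_1^T$. Then

$$
K(M,M)=\frac{c^2}{k_1}\sum_{s}\big(\phi(h_s)^2+\phi'(h_s)^2w_s^2\big),\qquad Q_1=\frac{c^2}{k_1}\sum_{s}\big(\phi(h_s)^2+\phi'(h_s)^2\dot h_s^2\big).
$$

The output weights $w$ have been exchanged for the perturbation $\dot h$, which is also a standard Gaussian vector independent of $h$. For the ReLU, both expressions tend to $\kappa_1(1)=2$.

## C Proof for Convolutional Networks

*Proof of Theorem 2.* By homogeneity, dividing $Z$ by $\sqrt{\psi(0)}$ divides $K$ by $\psi(0)$, so we may assume $\psi(0)=1$. Then $\Psi:=X_0^TX_0$ has entries $\psi(x-y)$ and unit diagonal. Put $\Sigma_\ell=\check\phi^{(\ell)}(\Psi)$ and $\Theta_\ell=\kappa_\ell(\Psi)$.

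Differentiating (4) in the direction $\mathbf V$ gives (3), with its last formula replaced by

$$
\dot X_{\ell+1}=\frac{c}{q\sqrt{k_{\ell+1}}}\,\mathcal P\big(\phi'(H_\ell)\odot\dot H_\ell\big).
$$

Define $Q_\ell$ and $\Gamma_\ell$ as before. The output is still $W_dX_d$, so the proof of Proposition 1 applies unchanged, with $M$ a row vector indexed by the pixels.

The induction for (6) changes in one place. For any two images $U,U'$ with the same number of channels,

$$
q^{-2}\,\mathcal P(U)^T\mathcal P(U')=\mathcal A(U^TU'),\qquad\text{where}\quad \mathcal A(B)_{x,y}=q^{-2}\sum_aB_{x+a,\,y+a}.
$$

Thus $\Gamma_{\ell+1}$ is obtained by averaging $F$ over the rows of $[\,H_\ell\ \ \dot H_\ell\,]$, as before, and then applying the fixed linear map $\mathcal A$ to each of the four blocks. By the computation in Appendix B, its limit has diagonal blocks $\mathcal A(\Sigma_{\ell+1})$ and $\mathcal A(\Theta_{\ell+1})$, and zero off-diagonal blocks. The entries of $\Sigma_{\ell+1}$ and $\Theta_{\ell+1}$ depend only on $x-y$, so $\mathcal A$ fixes both matrices.

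Hence (6) holds for all $\ell\le d$. Proposition 1 and polarization then give $K(M_x,M_y)\to(\Theta_d)_{x,y}=\kappa_d(\psi(x-y))$ in probability. ∎
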